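\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,xspace}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\lcap}{$\lambda\texttt{CAP}$\xspace}
\newcommand{\pcap}{\texttt{CAP}\xspace}
\newcommand{\mcap}{\texttt{MCAP}\xspace}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\title{Competitive and Learning-Assisted Algorithms for\\ Peak-Aware Energy Scheduling with Slow Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what a slow generator costs in online peak-aware energy scheduling. Suppose the generator needs $\Gamma$ slots to reach full output, the next $\Gamma-1$ slots are visible, and the grid price is at least $\beta$ times the generation cost. The known competitive ratio is $\Gamma(2-\beta)$. We give a deterministic algorithm with ratio $e/(e-1)$ for every $\Gamma$, and prove that the optimal ratio is $e/(e-1)-\Theta(\min\{\beta,(\beta/\Gamma)^{2/3}\})$. With an untrusted prediction of the optimal peak, the exponent changes. For fixed $\lambda\in(0,1)$, the optimal consistency at robustness $1/(1-e^{-\lambda})$ is $\lambda/(1-e^{-\lambda})-\Theta(\min\{\beta,(\beta/\Gamma)^{1/2}\})$. For every shorter look-ahead window, we determine the optimal ratio up to an additive $e/(e-1)$.
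\end{abstract}

\section{Introduction}

Large energy customers pay both for the energy they draw and for their highest draw in the billing cycle. An on-site generator can reduce the second charge, but its energy is more expensive than the grid's. Deciding online when to run it is the peak-aware energy generation scheduling problem.

Zhang et al.~\cite{zhang} introduced the competitive analysis of this problem. Lee, Hajiesmaili, and Li~\cite{lee19} added machine-learned predictions, and Lee et al.~\cite{lee21} studied the Pareto optimality of the resulting algorithms. Such an algorithm is \emph{$\alpha$-robust} if it is $\alpha$-competitive under every prediction, and \emph{$\gamma$-consistent} if it is $\gamma$-competitive under a correct one. Peak charges have since been studied with storage~\cite{mo} and with flexible purchases~\cite{bibbens}.

The guarantees of~\cite{lee19} assume that the generator can change its output instantly. For a generator with a ramp constraint, the approach of~\cite{zhang,lee19} is to compute a schedule without the constraint and then adjust it. The best guarantee we know of for this case is $\Gamma(2-\beta)$~\cite{zhang}, where $\Gamma$ is the ramp time and $\beta$ is the ratio of the minimum grid price to the generation cost. Yet the experiments of~\cite{lee19} report \emph{smaller} empirical ratios for slower generators. Ramp constraints have also been studied in online convex optimization~\cite{badiei}, but with per-slot costs and no peak charge.

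This raises the question of the paper: \emph{how do the best possible guarantees depend on the ramp time?} We show that a slow generator never makes the problem harder than classical ski rental, provided the look-ahead covers one ramp. What slowness removes is the benefit of the price floor $\beta$, and we find the rate at which that benefit disappears.

\paragraph{Summary of contributions:} Throughout, let
\[
c=\frac e{e-1},\quad \alpha_\lambda=\frac1{1-e^{-\lambda}},\quad \gamma_\lambda=\lambda\alpha_\lambda,\quad
\delta=\min\Big\{\beta,\Big(\frac\beta\Gamma\Big)^{2/3}\Big\},\quad
\hat\delta=\min\Big\{\beta,\Big(\frac\beta\Gamma\Big)^{1/2}\Big\}.
\]

First, we propose \lcap, a deterministic algorithm with the same look-ahead $\Gamma-1$ as in~\cite{zhang}. It is $\alpha_\lambda$-robust and $\gamma_\lambda$-consistent for every $\Gamma$. These are the guarantees of randomized ski rental~\cite{purohit}, which are optimal for that problem~\cite{wei}. For $\lambda<1$ its consistency is in fact $\gamma_\lambda-\Omega_\lambda(\hat\delta)$ (Theorem~\ref{thm:lcap}).

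Second, we propose \mcap, which uses no prediction and has ratio $c-\Omega(\delta)$ (Theorem~\ref{thm:mcap}).

Last, we prove that both improvements have the optimal order, uniformly in $\beta$ and $\Gamma$, even among randomized algorithms (Theorem~\ref{thm:lower}). We also show that with any shorter look-ahead the optimal ratio grows linearly in the peak price, and we find the exact slope (Theorem~\ref{thm:short}).

We build on several known ideas. Splitting demand into layers is from~\cite{zhang}, and a similar decomposition is used for multislope ski rental in~\cite{lotker}. The exponential threshold distributions are from~\cite{karlin,purohit}. Replacing a random fractional decision by its mean is standard, see~\cite{bansal}. The new ingredients are a layering that remains valid under ramp constraints, a lower bound on how much taking the mean saves, and the matching hard instances.

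\section{Problem Formulation and Existing Algorithms}

\paragraph{Problem statement:} The billing cycle is $\mathcal T=\{1,\dots,T\}$, and all slot indices range over $\mathcal T$. We choose units in which the ramp limit and the unit generation cost are both $1$. The generator has capacity $C>0$ and ramp time $\Gamma=\lceil C\rceil$. The peak price is $\kappa>0$. Slot $t$ has demand $d(t)\ge0$ and grid price $p(t)\in[\beta,1]$, where $\beta\in(0,1]$. With local generation $u(t)$ and grid draw $v(t)$, the problem is
\begin{align*}
\min\quad&\sum_t p(t)v(t)+\kappa\max_t v(t)+\sum_t u(t)\\
\text{s.t.}\quad&u(t)+v(t)\ge d(t),\quad v(t)\ge0,\quad 0\le u(t)\le C,\quad |u(t)-u(t-1)|\le1\ \ (t\ge2).
\end{align*}
The variables are real, as in~\cite{zhang}. We call $\max_tv(t)$ the \emph{peak} of a schedule, and write $\OPT$ for the optimal cost.

An online algorithm with \emph{look-ahead} $\Delta$ knows $T,C,\kappa,\beta$, and sees demands and prices up to slot $t+\Delta$ before acting in slot $t$. A learning-assisted algorithm also receives a number $\hat V\ge0$. This prediction is \emph{correct} if it is the peak of an optimal schedule. For a fast generator and 0/1 demand, this is the information used in~\cite{lee19}.

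We use the notation
\begin{gather*}
B=\sum_tp(t)d(t),\qquad \psi_t(z)=(1-p(t))z^++p(t)(z-d(t))^+,\qquad F_n=\max_{r\le n}(d(r)-C)^+,\\
\bar d(t)=\max_r\{d(r)-|r-t|\},\qquad N(y)=|\{t:\bar d(t)>y\}|.
\end{gather*}
Given $u$, the cheapest feasible grid draw is $v=(d-u)^+$. With this choice, the cost is
\begin{equation}\label{eq:cost}
B+\kappa\max_tv(t)+\sum_t\psi_t(u(t)).
\end{equation}
A feasible schedule with peak $V$ has $u\ge d-V$. The capacity then gives $V\ge F_T$, and the ramp constraint gives $u\ge(\bar d-V)^+$. Its cost therefore satisfies
\begin{equation}\label{eq:opt}
\mathrm{Cost}\ge B+\kappa V+\sum_t\psi_t(\bar d(t)-V)
\qquad\text{and}\qquad
\mathrm{Cost}\ge\kappa V+\int_V^\infty N(y)\,dy .
\end{equation}

\paragraph{Summary of prior work:} For a fast generator and 0/1 demand, the algorithm \texttt{BED}~\cite{zhang} switches to the grid once the accumulated premium $\sum_t(1-p(t))d(t)$ reaches $\kappa$. Its ratio is $2-\beta$, and a random threshold improves this to $e/(e-1+\beta)$. The algorithm $\lambda\texttt{BED}$~\cite{lee19} uses the threshold $\lambda\kappa$ if the prediction favors the grid, and $\kappa/\lambda$ otherwise. Larger demands are treated layer by layer. For a slow generator, the output is then adjusted to meet the ramp constraint without increasing the grid draw.

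The factor $\Gamma$ is inherent in this adjustment. Let $C=\Gamma$, $p\equiv\beta<1$, and $\kappa=(n-1)(1-\beta)$. Take $n$ demands of size $\Gamma$, each surrounded by $2\Gamma$ idle slots on both sides. Using only the grid costs at most $n\Gamma$. Even when correctly advised to use the grid, $\lambda\texttt{BED}$ serves at least $\lambda(n-1)-1$ of the demands locally. After the adjustment, each of them costs at least $\sum_{j\in\mathbb Z}(\Gamma-|j|)^+=\Gamma^2$. The ratio is thus at least $\lambda\Gamma-o(1)$ as $n\to\infty$.

\section{Online Algorithms for Slow Generators}

Our algorithms maintain a nondecreasing \emph{cap} on the grid draw. Serving demand above the cap commits the generator to a whole ramp, and we charge for that ramp when the commitment is made.

A \emph{scheme} consists of the following data.
\begin{itemize}
\item Convex nondecreasing functions $\varphi_t$, $t\in\mathcal T$, that vanish on $[-\infty,0]$.
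\item Shapes $a_1,\dots,a_T:\mathcal T\to\mathbb R\cup\{-\infty\}$.
\item Floors $0\le L_1\le\dots\le L_T$.
\end{itemize}
For a vector of caps $\mathbf V=(V_1,\dots,V_T)$, define
\[
u_{\mathbf V}(t)=\max_n\,(a_n(t)-V_n)^+,\qquad K(\mathbf V)=\kappa V_T+\sum_t\varphi_t(u_{\mathbf V}(t)).
\]
Both are convex in $\mathbf V$. Let $E_n=\max_{j\le n}a_j$, with $E_0=-\infty$. The \emph{rent} of layer $y\ge0$ after step $n$ is
\[
\rho_n(y)=\sum_t\varphi_t'(E_n(t)-y),
\]
where $\varphi'_t$ is the left derivative and $\rho_0=0$. The rent is nondecreasing in $n$ and nonincreasing in $y$. The next proposition reduces the analysis to one ski-rental problem per layer.

\begin{proposition}\label{prop:layer}
Let $s:[0,\infty)\to(0,\infty)$ be nondecreasing, and define the threshold caps
\[
V_n^s=L_n+\int_{L_n}^\infty\ind\{\rho_n(y)\ge\kappa s(y)\}\,dy .
\]
These are nondecreasing in $n$. With $\tau(y)=|\{n:V^s_n<y\}|$, we have
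\[
\sum_t\varphi_t(u_{\mathbf V^s}(t))\le\int_0^\infty\rho_{\tau(y)}(y)\,dy
\qquad\text{and}\qquad
\rho_{\tau(y)}(y)\le\min\{\rho_T(y),\kappa s(y)\}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:layer}. We will draw thresholds from the distribution functions
\[
P_\ell(x)=\min\Big\{1,\frac{e^x-1}{e^\ell-1}\Big\},\qquad x\ge0 .
\]

\subsection{\lcap: A Learning-Assisted Algorithm}

Fix $\lambda\in(0,1]$. Let $D(n)=\max_{r\le n+\Gamma-1}\{d(r)-|r-n|\}$ be the version of $\bar d(n)$ that is visible in slot $n$. The algorithm uses the scheme
\begin{equation}\label{eq:scheme}
\varphi_t=\psi_t,\qquad
a_n(t)=\begin{cases}D(n)-(t-n),&t\ge n,\\-\infty,&t<n,\end{cases}\qquad
L_n=\max\Big\{F_{n+\Gamma-1},\min\Big\{\hat V,\frac{F_{n+\Gamma-1}}\lambda\Big\}\Big\}.
\end{equation}
Each shape is a ramp-down that ends inside the look-ahead window, so its cost is known exactly. For $\lambda=1$ the prediction has no effect, and we call the algorithm \pcap.

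\begin{algorithm}[ht]
\caption{\lcap}
\begin{algorithmic}
\STATE Let $\ell(y)=\lambda$ for $y<\hat V$ and $\ell(y)=1/\lambda$ for $y\ge\hat V$. Set $u(0)=0$.
\FOR{$t=1,\dots,T$}
\STATE $V_t\leftarrow L_t+\int_{L_t}^\infty P_{\ell(y)}\big(\rho_t(y)/\kappa\big)\,dy$, using the scheme \eqref{eq:scheme}
\STATE $u(t)\leftarrow\max\{0,\ D(t)-V_t,\ u(t-1)-1\}$ and $v(t)\leftarrow(d(t)-u(t))^+$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:lcap}
\lcap produces a feasible schedule with look-ahead $\Gamma-1$. It is $\alpha_\lambda$-robust, and its cost is at most $\gamma_\lambda$ times that of any feasible schedule with peak $\hat V$. For $\lambda<1$ it is
\[
\Big(\gamma_\lambda-\frac{(1-\lambda)\theta^2}{64}\,\hat\delta\Big)\text{-consistent},\qquad\text{where }\theta=\gamma_\lambda-\alpha_{1/\lambda}>0 .
\]
\end{theorem}

\noindent\textbf{Remarks.} (1) \pcap is $c$-competitive for every $\Gamma$. (2) The comparison with schedules of peak $\hat V$ also covers predictions that are only nearly optimal. (3) The deterministic lower bound $2-\beta$ in~\cite{zhang} concerns algorithms that switch an entire layer at once, so it does not apply to \lcap.

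\medskip\noindent\emph{Sketch of the proof of Theorem~\ref{thm:lcap}:} The cap $V_t$ is the mean of $V_t^s$ for a random threshold function $s$. Convexity and Proposition~\ref{prop:layer} give the ski-rental guarantees layer by layer. The improved consistency has two main cases. If many slots have high demand, then $B$ is large, and the algorithm and the optimum pay it equally. If few do, then $N(y)$ decreases slowly, which leaves a band of layers whose guarantee has slack. The full proof is in Appendix~\ref{app:lcap}.

\subsection{\mcap: An Algorithm without Predictions}

The second algorithm also uses a scheme that ignores prices and commits to both sides of a ramp at once:
\begin{equation}\label{eq:tent}
\varphi_t(z)=z^+,\qquad a_n(t)=d(n)-|t-n|,\qquad L_n=F_n .
\end{equation}

\begin{algorithm}[ht]
\caption{\mcap}
\begin{algorithmic}
\STATE Let $\varepsilon=\delta/40$, and let $u_1$ be the output of \pcap.
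\STATE When $d(n)$ is revealed, compute in the scheme \eqref{eq:tent}
\[
\bar V_n=F_n+\int_{F_n}^\infty P_1(\rho_n(y)/\kappa)\,dy,\qquad V^1_n=F_n+\int_{F_n}^\infty\ind\{\rho_n(y)\ge\kappa\}\,dy .
\]
\STATE In each slot, use $u=\dfrac{3u_1+(1+\varepsilon)u_{\bar{\mathbf V}}+\varepsilon u_{\mathbf V^1}}{4+2\varepsilon}$ and $v=(d-u)^+$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:mcap}
\mcap produces a feasible schedule with look-ahead $\Gamma-1$, and its competitive ratio is at most $c-\delta/2600$.
\end{theorem}

\noindent\textbf{Remarks.} The analysis distinguishes averaging caps from averaging schedules. Between two demand spikes, a policy with a high cap has stopped its generator and has spare room under its cap. A policy with a low cap is still generating. The averaged cap uses this spare room to reduce generation, whereas the averaged schedule wastes it.

\medskip\noindent\emph{Sketch of the proof of Theorem~\ref{thm:mcap}:} Consider the policies with threshold below $w/(20\Gamma)$, where $w=\Gamma\sqrt\delta$. In a slot where they have spare room $w$, averaging saves a fraction $\Omega(w^2/\Gamma^2)$ of the generation. Slots where they generate at least $w$ are rare, because these policies pay little rent. The remaining slots number $O(w+1)$ per demand, and we charge them to $B$. The full proof is in Appendix~\ref{app:mcap}.

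\section{Lower Bounds}

\paragraph{The impact of the ramp time:} Both improvements above have the right order.

\begin{theorem}\label{thm:lower}
Fix $\beta$, $C$, and any finite look-ahead. Consider a possibly randomized algorithm whose guarantees hold for all $\kappa$ and $T$.
\begin{enumerate}
\item[(a)] Its competitive ratio is at least $c-121\delta$.
\item[(b)] If it is $\alpha_\lambda$-robust for some $\lambda\in(0,1)$, its consistency is at least $\gamma_\lambda-27\hat\delta$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remarks.} (1) Together with Theorems~\ref{thm:lcap} and~\ref{thm:mcap}, this shows that for every $\Delta\ge\Gamma-1$ the optimal ratio is $c-\Theta(\delta)$, and the optimal consistency at robustness $\alpha_\lambda$ is $\gamma_\lambda-\Theta_\lambda(\hat\delta)$. (2) The ratio tends to $c$ as $\Gamma\to\infty$ even when $\beta=1$, that is, when local energy costs the same as grid energy. (3) The proof of (b) also applies to algorithms that receive a prediction of the entire input.

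\medskip\noindent\emph{Sketch of the proof of Theorem~\ref{thm:lower}:} We use Yao's principle~\cite{yao} with spikes $m$ slots apart. A slow generator must keep running between the spikes, while the grid bills only the spikes. This replaces $\beta$ by $\beta/m$, except in the top $O(m)$ layers. For spikes of constant height, those layers cause a relative error $O(m/\Gamma)$, and balancing it against $\beta/m$ gives (b). For (a) we let the height rise over time, so each layer is near the top only briefly. The error becomes $O(m^2/\Gamma^2)$, which gives the exponent $2/3$. The full proof is in Appendix~\ref{app:lower}.

\paragraph{The impact of the look-ahead:} Zhang et al.~\cite{zhang} showed that a large ratio is unavoidable for $\Delta=0$. The next theorem covers every window shorter than $\Gamma-1$. Its proof is in Appendix~\ref{app:short}.

\begin{theorem}\label{thm:short}
Let $\Delta<\Gamma-1$ and $T\ge\Gamma$, and put
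\[
S(x)=\sum_{j\ge0}(x-j)^+,\qquad \mu=\max_{\Delta+1\le x\le C}\frac{x-\Delta-1}{S(x)} .
\]
Every algorithm with look-ahead $\Delta$ has ratio at least $\kappa\mu$. Running \pcap as if the capacity were $\Delta+1$ gives ratio at most $\kappa\mu+c$.
\end{theorem}

\noindent\textbf{Remarks.} Since $\mu>0$, the window $\Gamma-1$ is the shortest one that permits a ratio independent of the peak price.

\section{Concluding Remarks and Future Directions}

With one ramp time of look-ahead, slow generators admit the guarantees of ski rental. The remaining benefit of the price floor has order $\delta$ without predictions and order $\hat\delta$ with them. We have not optimized the constants, and finding the leading constants of these two terms remains open. Another open case is that of several generators with different costs and ramp times, where a cap no longer determines a least schedule.

\appendix

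\section{Detailed Proof of Proposition \ref{prop:layer}}\label{app:layer}

The set $\{y\ge0:\rho_n(y)\ge\kappa s(y)\}$ is a bounded, possibly empty, initial interval of $[0,\infty)$, and it grows with $n$. The cap $V_n=V_n^s$ is the larger of $L_n$ and the length of this interval. Hence the caps are nondecreasing, and $y>V_n$ implies $\rho_n(y)<\kappa s(y)$. This proves the second inequality.

For the first, let $z_n(t)=\max_{j\le n}(a_j(t)-V_j)$, with $z_0=-\infty$. Since the caps are nondecreasing, $z_{n-1}\ge E_{n-1}-V_n$. Suppressing $t$, we get
\begin{align*}
\varphi(z_n)-\varphi(z_{n-1})&=\big(\varphi(a_n-V_n)-\varphi(z_{n-1})\big)^+\\
&\le\big(\varphi(a_n-V_n)-\varphi(E_{n-1}-V_n)\big)^+=\varphi(E_n-V_n)-\varphi(E_{n-1}-V_n).
\end{align*}
Sum over $t$ and $n$, and use $\sum_t\varphi_t(E_n(t)-V)=\int_V^\infty\rho_n$. This gives
\[
\sum_t\varphi_t(u_{\mathbf V}(t))\le\sum_n\int_{V_n}^\infty(\rho_n-\rho_{n-1})=\int_0^\infty\rho_{\tau(y)}(y)\,dy.\qquad\qed
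\]

\paragraph{Layer costs.} We record a consequence for a random threshold function $s$. Define
\[
\pi(y)=\E\big[\rho_{\tau(y)}(y)+\kappa\ind\{y<V_T^s\}\big].
\]
By convexity and the proposition,
\begin{equation}\label{eq:layers}
K(\E\mathbf V^s)\le\E K(\mathbf V^s)\le\int_0^\infty\pi(y)\,dy .
\end{equation}
Suppose $s(y)$ has distribution function $P_\ell$. Since $1-P_\ell+P_\ell'=\alpha_\ell$ on $(0,\ell)$,
\[
\E\big[\min\{x,s(y)\}+\ind\{s(y)\le x\}\big]=\alpha_\ell\min\{x,\ell\}\qquad(x\ge0).
\]
Taking $x=\ell$ gives $\E s(y)=\gamma_\ell-1$. Moreover, $L_T<y<V_T^s$ implies $\rho_T(y)\ge\kappa s(y)$. Therefore
\begin{align}
\pi(y)&\le\alpha_\ell\min\{\rho_T(y),\ell\kappa\}&&\text{for }y>L_T,\label{eq:free}\\
\pi(y)&\le\kappa+\min\{\rho_T(y),(\gamma_\ell-1)\kappa\}\le\gamma_\ell\kappa&&\text{for all }y.\label{eq:any}
\end{align}

\section{Detailed Proof of Theorem \ref{thm:lcap}}\label{app:lcap}

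Let $\zeta$ be uniform on $(0,1)$, and put $s(y)=P_{\ell(y)}^{-1}(\zeta)$. This function is nondecreasing in $y$, and the caps of \lcap are $\mathbf V=\E\mathbf V^s$. They are thus nondecreasing and satisfy $V_t\ge L_t$. Unrolling the recursion for $u$ gives $u=u_{\mathbf V}$.

\paragraph{Feasibility.} For $n\le t$ we have $D(n)\le L_t+C$. Hence $u\le C$. It also follows that $E_t(r)\le L_t$ for $r\ge t+\Gamma$. Such slots do not contribute to $\rho_t(y)$ for $y\ge L_t$, so $V_t$ can be computed in slot $t$.

The ramp-down constraint holds by construction. For the ramp-up constraint, let $t\ge2$ and let $r$ attain $D(t)$. If $r\le t+\Gamma-2$, then
\[
D(t)-V_t\le D(t-1)+1-V_{t-1}\le u(t-1)+1 .
\]
If $r=t+\Gamma-1$, then $D(t)-V_t\le C-(\Gamma-1)\le1$. In both cases $u(t)\le u(t-1)+1$.

\paragraph{Three inequalities.} Since $D(t)\ge d(t)$, we have $v(t)\le V_t$. By \eqref{eq:cost} and \eqref{eq:layers},
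\begin{equation}\label{eq:alg}
\ALG\le B+\int_0^\infty\pi(y)\,dy .
\end{equation}
Next, $\bar d$ is $1$-Lipschitz and $D\le\bar d$, so $E_T\le\bar d$. Consequently $\rho_T\le N$. Also, by \eqref{eq:opt}, any feasible schedule with peak $V$ satisfies
\begin{equation}\label{eq:opt2}
\mathrm{Cost}\ge B+\kappa V+\int_V^\infty\rho_T\ \ge\ B+\kappa F_T+\int_{F_T}^\infty\min\{\kappa,\rho_T\}.
\end{equation}
Finally, $(1-e^{-\lambda})/\lambda=\int_0^1e^{-\lambda x}dx$ is convex in $\lambda$, so it lies below its chord $1-\lambda/e$ on $[0,1]$. We also have $e^{-1/\lambda}\le\lambda/e$, strictly for $\lambda<1$. Thus $1/\gamma_\lambda\le1-e^{-1/\lambda}$, which means
\begin{equation}\label{eq:const}
\alpha_{1/\lambda}\le\gamma_\lambda\qquad\text{and}\qquad\gamma_{1/\lambda}\le\alpha_\lambda,
\end{equation}
with strict inequalities for $\lambda<1$.

\paragraph{Robustness.} For $y>L_T$, \eqref{eq:free} and \eqref{eq:const} give $\pi(y)\le\alpha_\lambda\min\{\kappa,\rho_T(y)\}$. For the layers below $L_T$ we use \eqref{eq:any} in two cases.

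(i) $L_T=F_T$. Every layer has $\pi(y)\le\alpha_\lambda\kappa$.

(ii) $L_T>F_T$. Then $L_T\le\hat V$ and $L_T\le F_T/\lambda$, and every layer below $L_T$ has $\pi(y)\le\gamma_\lambda\kappa$.

In both cases $\int_0^{L_T}\pi\le\alpha_\lambda\kappa F_T$. By \eqref{eq:alg} and \eqref{eq:opt2},
\begin{equation}\label{eq:robust}
\ALG\le\alpha_\lambda\OPT-(\alpha_\lambda-1)B .
\end{equation}

\paragraph{Consistency.} Consider a feasible schedule with peak $V=\hat V$. Then $V\ge F_T$, so $V\ge L_T$. By \eqref{eq:free} and \eqref{eq:any},
\[
\pi(y)\le\gamma_\lambda\kappa\quad(y<V),\qquad \pi(y)\le\alpha_{1/\lambda}\rho_T(y)\quad(y>V).
\]
The factor $\gamma_\lambda$ now follows from \eqref{eq:alg}--\eqref{eq:const}.

Now let $\lambda<1$, and suppose this schedule is optimal. Put $Q=\gamma_\lambda\OPT-\ALG$ and $g(y)=\gamma_\lambda\kappa-\pi(y)$. Note that $0<\theta<\gamma_\lambda-1<1$. By \eqref{eq:opt2}, $B+\int_V^\infty\pi\le\alpha_{1/\lambda}(\OPT-\kappa V)$. Hence
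\begin{equation}\label{eq:Q}
Q\ge\theta(\OPT-\kappa V)+\int_0^Vg(y)\,dy .
\end{equation}
For $y<V$ we have $g(y)\ge(\theta\kappa-N(y))^+$ by \eqref{eq:any}. By \eqref{eq:opt}, $\OPT-\kappa V$ is at least $B$ and at least $\int_V^\infty N$. We claim that
\begin{equation}\label{eq:claim}
Q\ge(1-\lambda)\theta^2\hat\delta\,\kappa V/32 .
\end{equation}
Assume $V>0$, and let $M=|\{r:d(r)>V/2\}|$. There are four cases.

(i) $V\ge2C/(1-\lambda)$. Let $y\in(V/2,V)$. If $\rho_n(y)>0$, then some demand visible in slot $n$ exceeds $y$. Then $F_{n+\Gamma-1}>y-C\ge\lambda y$, so $L_n\ge y$ and $n>\tau(y)$. It follows that $\rho_{\tau(y)}(y)=0$ and $g(y)\ge\theta\kappa$. Thus $Q\ge\theta\kappa V/2$.

(ii) $N(V/2)\le\theta\kappa/2$. Then $g\ge\theta\kappa/2$ on $(V/2,V)$, so $Q\ge\theta\kappa V/4$.

(iii) $M\ge\theta\kappa\hat\delta/(16\beta)$. Then $Q\ge\theta B\ge\theta\beta MV/2\ge\theta^2\hat\delta\kappa V/32$.

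(iv) None of the above. Let $w=\beta/\hat\delta$. Then $w\ge1$, and $w\ge\hat\delta\Gamma\ge\hat\delta(1-\lambda)V/2$. Let $y_0=\sup\{y:N(y)>\theta\kappa/2\}$. Since $N$ is a right-continuous step function, $y_0>V/2$, and more than $\theta\kappa/2$ slots have $\bar d(t)\ge y_0$.

If $\bar d(t)\in[y_0,y_0+w]$, then $d(r)-|r-t|$ lies in this interval for one of the $M$ slots $r$. There are at most $2M(w+1)\le4Mw<\theta\kappa/4$ such $t$. Hence
\[
\theta\kappa/4\le N(y)\le\theta\kappa/2\qquad\text{for }y\in(y_0,y_0+w).
\]
Such a layer contributes $g(y)\ge\theta\kappa/2$ to \eqref{eq:Q} if $y<V$, and $\theta N(y)\ge\theta^2\kappa/4$ if $y>V$. Thus $Q\ge\theta^2\kappa w/4\ge(1-\lambda)\theta^2\hat\delta\kappa V/8$.

This proves \eqref{eq:claim}. Averaging it with $Q\ge\theta(\OPT-\kappa V)$ gives $Q\ge(1-\lambda)\theta^2\hat\delta\,\OPT/64$. \qed

\section{Detailed Proof of Theorem \ref{thm:mcap}}\label{app:mcap}

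We work in the scheme \eqref{eq:tent}, where $E_T=\bar d$ and $\rho_T=N$. Let $s$ be a constant threshold drawn from $P_1$, so that $\bar{\mathbf V}=\E\mathbf V^s$. Write $u^s=u_{\mathbf V^s}$ and $\bar u=u_{\bar{\mathbf V}}$.

\paragraph{Feasibility.} Let $\mathbf V$ be $\bar{\mathbf V}$ or $\mathbf V^1$. The cap $V_n$ depends only on $d(1),\dots,d(n)$, and $d(n)-V_n\le C$. Hence $u_{\mathbf V}\le C$, and indices $n\ge t+\Gamma$ do not affect $u_{\mathbf V}(t)$. As a maximum of $1$-Lipschitz functions, $u_{\mathbf V}$ obeys the ramp constraint. Its grid draw is at most $\min\{d(t),V_T\}$, so its cost is at most $B+K(\mathbf V)$. The output of \mcap is a convex combination of three feasible schedules. It is therefore feasible, and its cost is at most the same combination of their costs.

\paragraph{Two cost bounds.} Put
\[
H=V_T^1,\qquad U=\int_H^\infty N,\qquad W=\kappa H+U=\kappa F_T+\int_{F_T}^\infty\min\{\kappa,N\}.
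\]
By \eqref{eq:opt}, $W\le\OPT$. Let $J_t=\E u^s(t)-\bar u(t)$, which is nonnegative by convexity, and let $J=\sum_tJ_t$. By \eqref{eq:layers}--\eqref{eq:any},
\begin{equation}\label{eq:K1}
K(\bar{\mathbf V})=\E K(\mathbf V^s)-J\le cW-J .
\end{equation}
Next let $\omega_t=\min\{\bar u(t),H\}$ and $A=\sum_t\omega_t$. Since $P_1(x)\le\min\{1,x\}$, we have $\kappa\bar V_T\le W$. Since $\bar u\le\bar d$, we have $\sum_t\bar u(t)\le A+U$. Proposition~\ref{prop:layer} gives $K(\mathbf V^1)\le\kappa H+W$. Adding these,
\begin{equation}\label{eq:K2}
K(\bar{\mathbf V})+K(\mathbf V^1)\le3W+A .
\end{equation}

\paragraph{The saving from averaging.} We claim that
\begin{equation}\label{eq:J}
\varepsilon A\le J+0.1\,\varepsilon W+0.15\,B .
\end{equation}
Let $w=\Gamma\sqrt\delta$ and $\eta=w/(20\Gamma)<1$. For each $t$ with $\bar u(t)>0$, choose $n=n(t)$ with $\bar u(t)=d(n)-|t-n|-\bar V_n$, and set
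\[
Y_t(s)=d(n)-|t-n|-V_n^s .
\]
Then $Y_t$ is nondecreasing in $s$, $\E Y_t=\bar u(t)$, and $u^s(t)\ge Y_t(s)^+$. Therefore
\[
J_t\ge\E(-Y_t)^+ .
\]
Also $\omega_t\le\min\{\Gamma,H,d(n(t))\}$. We divide these slots into three classes.

(i) $Y_t(\eta)\le-w$. Here $J_t\ge P_1(\eta)w\ge\eta w/2=\varepsilon\Gamma\ge\varepsilon\omega_t$. This class contributes at most $J$ to $\varepsilon A$.

(ii) $Y_t(\eta)\ge w$. Here $u^\eta(t)\ge w$. Since $H\ge F_T$, the function $N$ vanishes above $H+\Gamma$. Proposition~\ref{prop:layer} then gives $\sum_tu^\eta(t)\le\eta\kappa(H+\Gamma)$. The sum of $\omega_t$ over this class is at most
\[
\frac{\eta\kappa(H+\Gamma)}w\min\{H,\Gamma\}\le\frac{2\eta\kappa H\Gamma}w=\frac{\kappa H}{10}\le\frac W{10}.
\]

(iii) $|Y_t(\eta)|<w$. For a fixed value of $n(t)$, this confines $|t-n(t)|$ to an interval of length $2w$, which allows at most $4w+2$ slots. The sum of $\omega_t$ over this class is at most $(4w+2)\sum_nd(n)\le(4w+2)B/\beta$. By the definition of $\delta$,
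\[
\varepsilon(4w+2)=\frac{4\Gamma\delta^{3/2}+2\delta}{40}\le0.15\,\beta .
\]

Adding the three classes proves \eqref{eq:J}.

\paragraph{The competitive ratio.} Combining \eqref{eq:K1}--\eqref{eq:J},
\[
(1+\varepsilon)K(\bar{\mathbf V})+\varepsilon K(\mathbf V^1)\le(c+3.1\,\varepsilon)\OPT+0.15\,B .
\]
By \eqref{eq:robust}, \pcap costs at most $c\,\OPT-(c-1)B$. So the cost of \mcap satisfies
\[
(4+2\varepsilon)\ALG\le(4c+3.1\,\varepsilon)\OPT+\big(1.15+2\varepsilon-3(c-1)\big)B .
\]
The coefficient of $B$ is negative, since $\varepsilon\le1/40$ and $3(c-1)>1.7$. As $2c-3.1>0.063$, the ratio is at most
\[
c-\frac{(2c-3.1)\varepsilon}{4+2\varepsilon}\le c-\frac{0.063\,\delta}{162}\le c-\frac\delta{2600}.\qquad\qed
\]

\section{Detailed Proof of Theorem \ref{thm:lower}}\label{app:lower}

\paragraph{The instances.} Let $x=\sqrt\delta$ in part (a), and $x=\hat\delta$ in part (b). Put
\[
h=C/2,\qquad k=\lfloor hx\rfloor,\qquad m=2k+1,\qquad \bar k=k(k+1)/m .
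\]
Then $k\le hx$ and $m\ge\max\{1,hx\}\ge\Gamma x/4$. So $\beta/m\le\min\{\beta,4\beta/(\Gamma x)\}$, which is at most $4\delta$ in (a) and at most $4\hat\delta$ in (b). Define
\[
f(z)=\frac1m\sum_{j=-k}^k(z+\bar k-|j|)^+ .
\]
The numbers $\bar k-|j|$ have mean zero and absolute value at most $k$. Hence
\begin{equation}\label{eq:f}
z^+\le f(z)\le z^++k\,\ind\{|z|<k\}.
\end{equation}

Let $n$ be a large integer, $p\equiv\beta$, and $\kappa=nm/(1-e^{-1/n})$. Then $n^2m\le\kappa\le(n+1)nm$. A \emph{burst of level} $b\in[0,h]$ consists of $n+1$ demands of size $b+\bar k\le C$, placed $m$ slots apart, with zero demand in between. Given levels $b_1,b_2,\dots$, the instance $I_i$ consists of the first $i$ bursts, separated by $\Delta+2\Gamma$ idle slots. Each part below uses finitely many instances, which we pad with idle slots to a common length $T$.

Over the first $nm$ slots of burst $i$, the sum of $(\bar d-V)^+$ equals $nmf(b_i-V)$. The last slot and the two outer ramps add at most $2\Gamma C$. For $V\ge0$, the feasible schedule $u=(\bar d-V)^+$ therefore shows that
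\begin{equation}\label{eq:off}
\OPT(I_i)\le\kappa V+\sum_{j\le i}\big(nmf(b_j-V)+2\Gamma C+\beta(n+1)C\big).
\end{equation}
The term containing $\beta$ can be dropped when $V=0$.

Fix the random bits of the algorithm. Its actions up to the end of burst $i$ are the same on all $I_j$ with $j\ge i$. Let $V_i$ be its peak up to that point. By the ramp constraint and \eqref{eq:f}, it generates at least $nm(b_i-V_i)^+$ during burst $i$.

Let $\xi$ be exponential with mean $1$, and let $X=\lceil n\xi\rceil$. Then
\begin{equation}\label{eq:hazard}
\Pr(X\ge i)=e^{-(i-1)/n},\qquad \kappa\Pr(X=i)=nm\Pr(X\ge i).
\end{equation}

\paragraph{Part (a).} Let $b(t)=h(1-e^{-t/2})$ and $b_i=b(i/n)$, and present $I_{\min\{X,n^2\}}$. By \eqref{eq:hazard}, the expected peak charge is at least $nm\sum_{i\le n^2}\Pr(X\ge i)V_i$. When we add the generation cost, the terms $V_i$ cancel. So for every choice of random bits,
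\[
\frac{\E\,\ALG}\kappa\ge(1-e^{-1/n})\sum_{i\le n^2}e^{-(i-1)/n}b_i\ \xrightarrow[n\to\infty]{}\ \int_0^\infty e^{-t}b(t)\,dt=\frac h3 .
\]

For the offline cost, use \eqref{eq:off} with $V=b((\xi-1)^+)$. After division by $\kappa$, the bound is $O(1+\xi)$ uniformly in $n$, and it converges to
\[
V+\int_0^\xi f(b(t)-V)\,dt+\frac{2\beta h\xi}m .
\]
On $[0,\xi]$ we have $b'\ge he^{-\xi/2}/2$. So $|b(t)-V|<k$ holds on a subset of $[0,\xi]$ of measure at most $4ke^{\xi/2}/h$. By \eqref{eq:f}, the limit is at most
\[
\int_{(\xi-1)^+}^\xi b(t)\,dt+\frac{4k^2e^{\xi/2}}h+\frac{2\beta h\xi}m .
\]
Now $\Pr(t<\xi<t+1)=e^{-t}/c$ and $\E e^{\xi/2}=2$. By dominated convergence,
\[
\limsup_{n\to\infty}\frac{\E\,\OPT}\kappa\le\frac h{3c}+\frac{8k^2}h+\frac{2\beta h}m\le\frac h3\Big(\frac1c+48\delta\Big).
\]
The competitive ratio is thus at least $(1/c+48\delta)^{-1}\ge c-48c^2\delta\ge c-121\delta$.

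\paragraph{Part (b).} Let all levels equal $h$, and let $n_0=\lfloor\lambda n\rfloor\le n-1$. Present $I_X$ if $X\le n_0$, and $I_{2n}$ otherwise. In all cases, give a prediction that is correct for $I_{2n}$.

Count the generation in the first $n_0$ bursts together with the peak charge on the event $X\le n_0$. By \eqref{eq:hazard}, their expected sum is at least
\[
nmh\sum_{i\le n_0}\Pr(X\ge i)=\kappa h\Pr(X\le n_0).
\]
If the final peak on $I_{2n}$ is $V$, then the peak charge and the remaining bursts cost at least $\kappa V+(n+1)nm(h-V)^+\ge\kappa h$. Hence $\E\,\ALG\ge\kappa h$.

Since $f(h)=h$, the bound \eqref{eq:off} with $V=0$ gives
\[
\limsup_{n\to\infty}\frac{\E[\OPT\cdot\ind\{X\le n_0\}]}{\kappa h}\le\int_0^\lambda te^{-t}dt=1-e^{-\lambda}-\lambda e^{-\lambda}.
\]
Using only the grid on $I_{2n}$ gives
\[
\limsup_{n\to\infty}\frac{\OPT(I_{2n})}{\kappa h}\le1+\frac kh+\frac{4\beta}m\le1+17\hat\delta .
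\]
An $\alpha_\lambda$-robust and $\gamma$-consistent algorithm therefore satisfies
\[
1\le\alpha_\lambda(1-e^{-\lambda}-\lambda e^{-\lambda})+\gamma e^{-\lambda}(1+17\hat\delta)=1+e^{-\lambda}\big(\gamma(1+17\hat\delta)-\gamma_\lambda\big).
\]
Since $\gamma_\lambda\le c$, we obtain $\gamma\ge\gamma_\lambda/(1+17\hat\delta)\ge\gamma_\lambda-27\hat\delta$. \qed

\section{Detailed Proof of Theorem \ref{thm:short}}\label{app:short}

\paragraph{Lower bound.} Let $p\equiv\beta$. An algorithm with a finite ratio almost surely generates nothing on the all-zero input, where $\OPT=0$. Let $x$ attain $\mu$, and let the only nonzero demand be $d(T)=x$. In slot $T-\Delta-1\ge1$ the algorithm has seen only zeros, so its output is $0$. Hence $u(T)\le\Delta+1$, and the algorithm pays at least $\kappa(x-\Delta-1)$. The schedule $u(T-j)=(x-j)^+$ costs $S(x)$.

\paragraph{Upper bound.} With capacity $\Delta+1$, \pcap needs look-ahead $\Delta$, and its last floor is $L_T=(\max_td(t)-\Delta-1)^+$. Take an optimal schedule for the true capacity, with peak $V$ and largest output $x$. Then $\max_td(t)\le V+x$. The ramp constraint and $T\ge\Gamma$ give $\OPT\ge S(x)$. Hence
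\[
(L_T-V)^+\le(x-\Delta-1)^+\le\mu\,\OPT .
\]
By \eqref{eq:free} and \eqref{eq:any}, we have $\pi(y)\le c\kappa$ for $y<V$, and $\pi(y)\le c\rho_T(y)+\kappa\ind\{y\le L_T\}$ for $y>V$. The first inequality in \eqref{eq:opt2} uses only $E_T\le\bar d$, so it still applies. With \eqref{eq:alg}, we conclude that
\[
\ALG\le B+c\kappa V+c\int_V^\infty\rho_T+\kappa(L_T-V)^+\le(c+\kappa\mu)\OPT.\qquad\qed
\]

\end{document}
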